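\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\BB{\mathcal{B}}
\def\CC{\mathcal{C}}
\def\EE{\mathcal{E}}
\def\eps{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Analysis of Conservative Contextual Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conservative learning algorithm must keep its cumulative reward above a fixed fraction of that of a baseline policy. For contextual linear bandits, Kazerouni, Ghavamzadeh, Abbasi-Yadkori and Van Roy proposed the algorithm CLUCB and bounded its regret by that of linear UCB plus a constant. We give a short, self-contained proof in which both terms come from one bound on a sum of squares. The proof shows more: {\bf 1)} the constant bounds the last round at which CLUCB falls back on the baseline, and not only the number of such rounds, and {\bf 2)} the bound is explicit for every value of the regularization parameter. The argument also covers unknown baseline rewards. Two examples show that the qualifications we attach to the original statement are necessary.
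\end{abstract}

\section{Introduction}
\label{sec:intro}

A bandit algorithm that replaces a policy already in use pays for its exploration with rewards that the old policy would have earned. {\em Conservative} bandits limit this expense: at all times, the learner must have earned at least a fraction $1-\alpha$ of the expected reward of the old policy, called the baseline. Wu et al.~\cite{wu} studied this problem for multi-armed bandits. Kazerouni et al.~\cite{kgav} treated contextual linear bandits with an algorithm called CLUCB, which plays the action of linear UCB when that action passes a pessimistic safety test, and follows the baseline otherwise. Their main result~\cite[Theorem~6]{kgav} is that CLUCB is safe and that safety adds only a horizon-independent constant to the regret.\footnote{Theorem and lemma numbers refer to the arXiv version of~\cite{kgav}.}

Like ours, the earlier analyses examine a round at which the test fails. The proof in~\cite{kgav} splits both the regret and the error of the test into per-round confidence widths, truncates them, and applies the elliptical potential lemma. A separate calculus lemma then maximizes $c_1\sqrt m\log(c_2m)-c_3m$ over the unknown number $m$ of exploratory rounds, and the leading term is imported from the regret theorem of~\cite{aps}. Garcelon et al.~\cite{garcelon} and Du et al.~\cite{du} analyze different tests, based on observed rewards. Deb et al.~\cite{deb} use a squared-loss regression oracle and obtain an additive term that grows with the horizon. The simplest earlier analysis we know is the reduction of Yang et al.~\cite{yang}, which takes a guarantee $C\sqrt m$ for an unconstrained algorithm as its input and maximizes a quadratic in $\sqrt m$. It is stated for a baseline of fixed value and up to logarithmic factors. To obtain the theorem of~\cite{kgav} in that way, one must still prove the input guarantee, bound the error of CLUCB's test, and control the logarithm hidden in $C$.

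In this paper, we measure the played actions directly against the parameter that makes the test fail. A confidence ellipsoid is, by definition, a bound on the squared prediction errors at the actions already played. Hence a bound on the sum of squared regrets transfers at once from the true parameter to every parameter in the ellipsoid (Lemma~\ref{lem:squares}). At the true parameter, this gives the leading term of the regret. At the pessimistic parameter, it bounds a single quantity that dominates both the current time and the number of exploratory rounds, and so gives a deadline after which the test cannot fail. We need no sums of widths for the test, no calculus lemma, and no regret theorem for linear UCB.

The tools are standard. Bounding squared regrets by a log-determinant is due to Dani et al.~\cite{dhk} (see also~\cite{aps}), and the description of confidence sets by in-sample squared errors is used by Russo and Van Roy~\cite{rvr}. In motivating their own test, Garcelon et al.~\cite{garcelon} note that the past actions contribute $\widetilde O(\sigma\sqrt{dm})$ to the error of CLUCB's test. Our use of $2g\le\eps+g^2/\eps$ is a term-by-term counterpart of the quadratic in~\cite{yang}. Our contribution is the short route through these tools and the deadline it yields.

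Section~\ref{sec:problem} gives the setting and Section~\ref{sec:clucb} the proof. Section~\ref{sec:unknown} treats unknown baseline rewards. The original statement needs two qualifications: its implied constant must be allowed to depend on the size of the features, and in dimension one the confidence radius must be enlarged. Section~\ref{sec:examples} shows that the statement is false if either is omitted.

\section{Problem Formulation}
\label{sec:problem}

We recall the setting of~\cite{kgav}, first without the baseline and then with it.

\subsection{Linear Bandit}

Round $t$ offers a set $\cA_t$ of actions with features $\phi^t_a\in\R^d$ and mean rewards $r^t_a=\ip{\theta^*}{\phi^t_a}$, where $\theta^*$ is unknown. The learner chooses $a_t\in\cA_t$ and sees $y_t=r^t_{a_t}+\eta_t$.

\begin{assumption}
\label{as:noise}
Conditionally on everything determined before $y_t$ is revealed, the expectation of $e^{\zeta\eta_t}$ is at most $e^{\zeta^2\sigma^2/2}$ for every $\zeta\in\R$.
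\end{assumption}

\begin{assumption}
\label{as:bounded}
The parameter $\theta^*$ lies in $\BB=\{\theta:\norm{\theta}_2\le B\}$, and every action has $\norm{\phi^t_a}_2\le D$ and $r^t_a\in[0,1]$.
\end{assumption}

As in~\cite{kgav}, maxima over actions are taken to be attained. With $r^t_*=\max_{a\in\cA_t}r^t_a$, the regret is $R_T=\sum_{t\le T}(r^t_*-r^t_{a_t})$.

\subsection{Conservative Linear Bandit}

The baseline recommends an action $b_t\in\cA_t$. Its mean reward, abbreviated $r^t_b$, is known to the learner except in Section~\ref{sec:unknown}. Fix $\alpha\in(0,1)$.

\begin{definition}[Performance Constraint]
The learner is safe at round $t$ if
\begin{equation}
\label{eq:safe}
\sum_{i\le t}r^i_{a_i}\ge(1-\alpha)\sum_{i\le t}r^i_b.
\end{equation}
\end{definition}

\section{The Conservative Linear UCB Algorithm}
\label{sec:clucb}

At round $t$, CLUCB holds a confidence set $\CC_t$ and chooses $(a'_t,\widetilde\theta_t)\in\cA_t\times\CC_t$ to maximize $\ip{\theta}{\phi^t_a}$. We write $x_t=\phi^t_{a'_t}$, whether or not $a'_t$ is played. Let $S_{t-1}$ be the set of earlier rounds at which the test below was passed, and put $J_t=S_{t-1}\cup\{t\}$ and $k_t=|J_t|\le t$. The test is
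\begin{equation}
\label{eq:test}
\min_{\theta\in\CC_t}\sum_{i\in J_t}\ip{\theta}{x_i}+\sum_{i\le t,\ i\notin J_t}r^i_b\ \ge\ (1-\alpha)\sum_{i\le t}r^i_b.
\end{equation}
If it holds, the round is {\em optimistic} and $a_t=a'_t$. Otherwise the round is {\em conservative} and $a_t=b_t$.

\subsection{Confidence Sets}

Fix $\lambda>0$ and $\delta\in(0,1)$, write $\norm{x}_V^2=x^\top Vx$, and let
\begin{gather*}
V_t=\lambda I+\sum_{i\in S_t}x_ix_i^\top,\qquad
\widehat\theta_t=V_t^{-1}\sum_{i\in S_t}y_ix_i,\\
\beta_t=\sigma\sqrt{d\log\frac{1+k_tD^2/\lambda}{\delta}}+B\sqrt\lambda.
\end{gather*}
CLUCB uses $\CC_t=\{\theta:\norm{\theta-\widehat\theta_{t-1}}_{V_{t-1}}\le\beta_t\}$, except that it uses the subset $\CC_t=\BB$ of this ellipsoid while $S_{t-1}$ is empty. Let $\EE$ be the event that $\theta^*\in\CC_t$ for all $t$. The only probabilistic fact we need is the standard bound of Abbasi-Yadkori et al.~\cite[Theorem~2]{aps}, whose proof is recalled in Appendix~\ref{app:conf}.

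\begin{proposition}
\label{prop:conf}
If $d\ge2$, then $\mathbb{P}(\EE)\ge1-\delta$. If $d=1$, the same holds when the algorithm is run with $\delta^2$ in place of $\delta$.
\end{proposition}

\subsection{Regret Analysis}
\label{sec:analysis}

From now on we assume Assumptions~\ref{as:noise} and~\ref{as:bounded} and the following.

\begin{assumption}
\label{as:baseline}
For all $t$, we have $r^t_b\ge r_l>0$ and $0\le\Delta_l\le r^t_*-r^t_b\le\Delta_h$.
\end{assumption}

Put
\[
\kappa=\max\big\{B\sqrt\lambda+\sigma,\ \min(1,BD)\big\},\qquad
\nu=\max\Big\{1,\frac{D}{\sqrt\lambda}\Big\},\qquad
\ell_t=\log\frac{3\nu^2k_t}{\delta}.
\]
Thus all mean rewards lie in $[0,\kappa]$, the sequence $\ell_t\ge1$ is nondecreasing, and $\beta_t\le\kappa\sqrt{d\ell_t}$.

We study the {\em shortfall} $g_i(\theta)=r^i_*-\ip{\theta}{x_i}$ of the action proposed at round $i$, as judged by a parameter $\theta$. Let $w_i=x_i^\top V_{i-1}^{-1}x_i\le\nu^2$. On $\EE$, the choice of $(a'_i,\widetilde\theta_i)$ gives $r^i_*\le\ip{\widetilde\theta_i}{x_i}$, so by Cauchy--Schwarz
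\begin{equation}
\label{eq:optimism}
g_i(\theta)\le\ip{\widetilde\theta_i-\theta}{x_i}\le2\kappa\sqrt{d\ell_iw_i}\qquad\text{for all }\theta\in\CC_i.
\end{equation}

\begin{lemma}
\label{lem:squares}
On $\EE$, for every $t$ and every $\theta\in\CC_t$,
\[
\sum_{i\in S_{t-1}}g_i(\theta)^2\le18(d\kappa\ell_t)^2.
\]
\end{lemma}

\begin{proof}
Let $i\in S_{t-1}$. Since $0\le g_i(\theta^*)\le\kappa$, inequality~\eqref{eq:optimism} gives $(1+w_i)g_i(\theta^*)^2\le(4\kappa^2d\ell_t+\kappa^2)w_i$. As $\det V_i=(1+w_i)\det V_{i-1}$, it follows that
\begin{equation}
\label{eq:det}
\frac{g_i(\theta^*)^2}{5\kappa^2d\ell_t}\le\frac{w_i}{1+w_i}\le\log(1+w_i)=\log\frac{\det V_i}{\det V_{i-1}}.
\end{equation}
The right-hand sides sum to $\log\det(V_{t-1}/\lambda)$. This is at most $d\ell_t$, because the eigenvalues of $V_{t-1}/\lambda$ are at most $1+k_t\nu^2$. Hence $\sum_ig_i(\theta^*)^2\le5(d\kappa\ell_t)^2$. Since $\theta$ and $\theta^*$ both lie in $\CC_t$,
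\[
\sum_{i\in S_{t-1}}\big(g_i(\theta)-g_i(\theta^*)\big)^2
=\sum_{i\in S_{t-1}}\ip{\theta^*-\theta}{x_i}^2
\le\norm{\theta^*-\theta}_{V_{t-1}}^2\le4\beta_t^2\le4(d\kappa\ell_t)^2.
\]
Now use $(u+v)^2\le2u^2+2v^2$.
\end{proof}

Applying the lemma to a parameter that fails the test gives the deadline.

\begin{theorem}
\label{thm:deadline}
Let $\eps=\min\{\alpha r_l+\Delta_l,\ d^{3/2}\kappa/\nu\}$. On $\EE$, every conservative round $t$ satisfies
\[
t\le\tau:=\frac{110\,d^2\kappa^2}{\alpha r_l\,\eps}\,\log^2\Big(\frac{60\,d\kappa\nu}{\sqrt\delta\,\eps}\Big).
\]
\end{theorem}

\begin{proof}
Let $\theta\in\CC_t$ attain the minimum in~\eqref{eq:test}, and write $g_i=g_i(\theta)$, $k=k_t$ and $\ell=\ell_t$. Failure of the test means that $\alpha\sum_{i\le t}r^i_b<\sum_{i\in J_t}(r^i_b-\ip{\theta}{x_i})$. By Assumption~\ref{as:baseline},
\[
X:=\alpha r_lt+\Delta_lk<\sum_{i\in S_{t-1}}g_i+g_t.
\]
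Note that $X\ge\eps k$, since $t\ge k$. For the past rounds we use $2g_i\le\eps+g_i^2/\eps$ and Lemma~\ref{lem:squares}. For the current round, \eqref{eq:optimism} and $\nu\le d^{3/2}\kappa/\eps$ give $g_t\le2\kappa\nu\sqrt{d\ell}\le2(d\kappa\ell)^2/\eps$. Therefore $2X<\eps k+22(d\kappa\ell)^2/\eps$, and so
\begin{equation}
\label{eq:X}
\max\{\alpha r_lt,\ \eps k\}\le X<22(d\kappa\ell)^2/\eps.
\end{equation}
It remains to bound $\ell$. Put $A=d\kappa\nu/(\sqrt\delta\,\eps)$. The bound on $k$ in~\eqref{eq:X} and the inequality $y\le e^{y-1}$ at $y=\ell/20$ give
\begin{equation}
\label{eq:log}
e^\ell=3\nu^2k/\delta\le66\,\ell^2A^2\le66\,(20/e)^2e^{\ell/10}A^2\le e^{\ell/10}(60A)^2.
\end{equation}
Thus $\ell\le\frac{20}{9}\log(60A)$. Insert this in the bound on $t$ in~\eqref{eq:X}, and note that $22(20/9)^2<110$.
\end{proof}

Applying the lemma to the true parameter completes the proof of the main result.

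\begin{theorem}
\label{thm:main}
On $\EE$, and so with probability at least $1-\delta$ when $d\ge2$, CLUCB is safe at every round and satisfies, for all $T\ge1$,
\[
R_T\le5\,d\kappa\sqrt T\,\log\frac{6\nu^2T}{\delta}+\Delta_h\tau.
\]
\end{theorem}

\begin{proof}
At an optimistic round, \eqref{eq:safe} follows from~\eqref{eq:test} because $\theta^*\in\CC_t$. A conservative round adds $r^t_b$ to the left side of~\eqref{eq:safe} and only $(1-\alpha)r^t_b$ to the right side. Safety follows by induction.

There are at most $\tau$ conservative rounds, and each has regret at most $\Delta_h$. The optimistic rounds contribute $\sum_{i\in S_T}g_i(\theta^*)\le\sqrt{18T}\,d\kappa\ell_{T+1}$, by Cauchy--Schwarz and Lemma~\ref{lem:squares}. Finally, $k_{T+1}\le2T$.
\end{proof}

\paragraph{Remark 1.} We check that Theorem~\ref{thm:main} contains~\cite[Theorem~6]{kgav}. With $\kappa_0=B\sqrt\lambda+\sigma$ and $\eps_0=\alpha r_l+\Delta_l$, the bound stated there is
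\begin{equation}
\label{eq:original}
\begin{gathered}
R_T=O\Big(d\sqrt T\log\frac{DT}{\lambda\delta}+\frac{K\Delta_h}{\alpha r_l\,\eps_0}\Big),\\
K=1+\frac{114\,d^2\kappa_0^2}{\eps_0}\log^2\Big(\frac{64\,d\kappa_0D}{\sqrt{\lambda\delta}\,\eps_0}\Big),
\end{gathered}
\end{equation}
where we read the first logarithm as being at least $1$. We have $\eps_0\le r^t_*\le\min(1,BD)$. Hence $\eps\ge\eps_0/\nu$, and the logarithm in $K$ is at least $\log64$. It follows that $\tau=O(K/(\alpha r_l))$. This proves~\eqref{eq:original}, even without the factor $1/\eps_0$ that multiplies $K$. The implied constants depend only on $B,D,\lambda,\sigma$, and are uniform in $d,T,\delta,\alpha,r_l,\Delta_l,\Delta_h$.

The numerical constants are recovered as well. The argument in~\cite{kgav} assumes $\lambda\le D^2$, tacitly uses $\beta_t\ge1$, and ends with a bound of $1+(K-1)/(\alpha r_l)$ on the number of conservative rounds. If $\kappa_0\ge1$ and $1\le D/\sqrt\lambda\le d^{3/2}\kappa_0/\eps_0$, then $\kappa=\kappa_0$, $\eps=\eps_0$, and $\tau\le(K-1)/(\alpha r_l)$. If instead $\lambda\ge D^2$, then $\kappa=\kappa_0$, $\eps=\eps_0$ and $\nu=1$ with no further condition.

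\paragraph{Remark 2.} The second entry in the definition of $\eps$ serves only to bound $g_t$. The proof in~\cite{kgav} treats $\ip{\theta}{\phi^t_a}$ as lying in $[0,1]$ for all $\theta\in\CC_t$, although Assumption~\ref{as:bounded} gives this only for $\theta^*$. If that stronger hypothesis is granted, then $g_t\le\kappa\le\kappa^2/\eps_0$, and our proof works with $\eps=\eps_0$ throughout. Without it, a correction for large $D/\sqrt\lambda$ is unavoidable (Example~1 below).

\section{Extension to an Unknown Baseline Reward}
\label{sec:unknown}

When $r^t_b$ is unknown, Kazerouni et al.\ use a variant called CLUCB2. It builds $V_t$ and $\widehat\theta_t$ from the actions played in all rounds, replaces $k_t$ by $t$ in $\beta_t$, and intersects each ellipsoid with the previous confidence set, starting from $\CC_1=\BB$. With $N_t=\{1,\ldots,t\}\setminus J_t$ and $U_t=\max_{\theta\in\CC_t}\sum_{i\in J_t}\ip{\theta}{\phi^i_{b_i}}$, its test is
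\begin{equation}
\label{eq:test2}
\min_{\theta\in\CC_t}\sum_{i\in J_t}\ip{\theta}{x_i}
+\alpha\max\Big\{\min_{\theta\in\CC_t}\sum_{i\in N_t}\ip{\theta}{\phi^i_{b_i}},\ |N_t|\,r_l\Big\}\ge(1-\alpha)U_t.
\end{equation}
The next result has the rate of~\cite[Theorem~7]{kgav}. Its proof, in Appendix~\ref{app:unknown}, needs no new lemma.

\begin{theorem}
\label{thm:unknown}
The conclusions of Theorems~\ref{thm:deadline} and~\ref{thm:main} hold for CLUCB2 with $\kappa=\max\{B\sqrt\lambda+\sigma,BD\}$ and $\eps=\alpha r_l$, and with $60$ in place of $110$.
\end{theorem}

\section{Examples}
\label{sec:examples}

In this section, we show that neither qualification of~\eqref{eq:original} can be dropped. Both examples run CLUCB with $B=\sigma=1$, $\alpha=1/2$, and independent standard Gaussian noise.

\paragraph{Example 1 (the implied constant depends on $D$).} Fix $\delta$, let $D$ be a large integer, and take $d=2$, $\lambda=1$ and $\theta^*=(1/D,0)$. The two actions have features $(D,0)$ and $(D/2,0)$, and the second is the baseline, so $r_l=\Delta_l=\Delta_h=1/2$. Until the test is first passed, it reads $-D+(t-1)/2\ge t/4$, that is, $t\ge4D+2$. Hence $R_{4D}=2D$ with certainty, whereas the expression inside the $O(\cdot)$ in~\eqref{eq:original} has order $\sqrt D\log D$. Theorem~\ref{thm:main} gives $O(D\log^2D)$, which is sharp up to the logarithms.

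\paragraph{Example 2 (the radius is too small when $d=1$).} Take $d=D=\theta^*=1$ and $\lambda=1/4$. The two actions have features $0$ and $1$, and the second is the baseline, so $\Delta_h=0$. Let $\delta\to0$, and put $T=\lceil\delta^{-1/4}\rceil$ and
\[
s=\sqrt{5/4}\,\Big(\sqrt{\log\big((1+4T)/\delta\big)}+1/2\Big).
\]
The first optimistic round is $t=4$, and it plays feature $1$. The event $-2s<y_4<-s$ has probability $\delta^{25/32+o(1)}>\delta$. On this event, induction shows that for $5\le t\le T$ we have $\CC_t\subseteq\frac45[y_4-s,y_4+s]\subset(-3s,0)$ and $x_t=0$. Such a round is conservative only if fewer than $t/2+3s$ earlier rounds were conservative. Hence $R_T\ge T/2-3s-2$, whereas~\eqref{eq:original} would give $O(\sqrt T\log T)$.

\section{Conclusion}

In this paper, we derived both terms in the regret bound of CLUCB from one fact: every parameter in the current confidence set assigns a small total squared shortfall to the optimistic actions played so far. The true parameter gives the regret of exploration, and the pessimistic parameter gives a deterministic time after which the safety test is always passed.

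\appendix

\section{Proof of Proposition~\ref{prop:conf}}
\label{app:conf}

This is the argument of~\cite{aps}, included for completeness.

\begin{proof}
Let $\xi_t=\sum_{i\in S_t}\eta_ix_i$, and suppose first that $\sigma>0$. Both $x_i$ and the outcome of the test at round $i$ are determined before $y_i$ is revealed. By Assumption~\ref{as:noise}, for each $u\in\R^d$ the process $\exp\big(\ip{u}{\xi_t}/\sigma-\frac12\sum_{i\in S_t}\ip{u}{x_i}^2\big)$ is therefore a nonnegative supermartingale starting at $1$. So is its average over $u\sim\mathcal N(0,\lambda^{-1}I)$, which equals
\[
\det(V_t/\lambda)^{-1/2}\exp\Big(\norm{\xi_t}^2_{V_t^{-1}}/(2\sigma^2)\Big).
\]
By Ville's inequality, the probability that such a supermartingale ever exceeds $1/\delta$ is at most $\delta$. Since $\widehat\theta_t-\theta^*=V_t^{-1}(\xi_t-\lambda\theta^*)$, with probability at least $1-\delta$ we have, for all $t$,
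\[
\norm{\widehat\theta_t-\theta^*}_{V_t}
\le\norm{\xi_t}_{V_t^{-1}}+B\sqrt\lambda
\le\sigma\sqrt{d\log\Big(1+\frac{|S_t|D^2}{\lambda}\Big)+2\log\frac1\delta}+B\sqrt\lambda.
\]
This also holds when $\sigma=0$, since then $\xi_t=0$. The right side is at most $\beta_{t+1}$ if $d\ge2$, or if $d=1$ and $\beta_{t+1}$ is computed with $\delta^2$. Finally, $\theta^*\in\BB$ by Assumption~\ref{as:bounded}.
\end{proof}

\section{Proof of Theorem~\ref{thm:unknown}}
\label{app:unknown}

\begin{proof}
Put $\ell_t=\log(3\nu^2t/\delta)$. The proof of Proposition~\ref{prop:conf} applies with sums over the actions played in all rounds, and we work on $\EE$. Inequality~\eqref{eq:optimism} and Lemma~\ref{lem:squares} remain valid, because conservative rounds only add nonnegative terms to $\log\det V_{t-1}$ and to $\norm{\cdot}^2_{V_{t-1}}$.

Let $t$ be conservative, and let $\theta$ attain the first minimum in~\eqref{eq:test2}. The confidence sets are nested, so $U_t\le\sum_{i\in J_t}\ip{\widetilde\theta_i}{x_i}$. Also $U_t\ge|J_t|\,r_l$, since $\theta^*\in\CC_t$. Failure of the test therefore gives
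\[
\alpha r_lt\le\alpha|N_t|\,r_l+\alpha U_t<U_t-\sum_{i\in J_t}\ip{\theta}{x_i}\le\sum_{i\in J_t}h_i,
\qquad h_i:=\ip{\widetilde\theta_i-\theta}{x_i}.
\]
As $\theta\in\CC_i\subseteq\BB$, we have $0\le h_i\le2\kappa$ and $h_i\le2\kappa\sqrt{d\ell_tw_i}$. Thus, for $i\in S_{t-1}$, inequality~\eqref{eq:det} holds with $h_i$ in place of $g_i(\theta^*)$ and $8$ in place of $5$. Summing, and adding $h_t^2\le4\kappa^2$, we get $\sum_{i\in J_t}h_i^2\le12(d\kappa\ell_t)^2$. By Cauchy--Schwarz, $t\le12(d\kappa\ell_t/\eps)^2$. Now~\eqref{eq:log} applies with $k=t$, and $12(20/9)^2<60$ gives the deadline.

At an optimistic round, \eqref{eq:test2} and $\theta^*\in\CC_t$ imply
\[
\sum_{i\in J_t}r^i_{a_i}+\alpha\sum_{i\in N_t}r^i_b\ge(1-\alpha)\sum_{i\in J_t}r^i_b,
\]
which is~\eqref{eq:safe} rearranged. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

\end{document}
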